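# Finite termination at approximately directional stationary points of DC programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for general nonsmooth Difference-of-Convex (DC) programs $\min(g-h)$ reach directional stationarity in the limit, while each of their iterates may still have a steep descent direction. We ask whether a number of convex subproblems fixed in advance can produce a point at which the slope is at least $-\varepsilon$ in every direction.

The answer depends on the regularization. With the subproblems of the DC Algorithm (DCA), quadratic proximal terms and subgradient evaluations, no deterministic method has such a bound, even in the plane. With the norm in place of its square, we give an algorithm that stops after $O_n((L/\varepsilon)^{2n})$ subproblems, for every closed convex $g$ and every $L$-Lipschitz convex $h$ on $\mathbb R^n$ with $g-h$ bounded below. Its output satisfies Ekeland's variational inequality exactly, on the whole space. We also show that the candidate points can be chosen before $h$ is known. Every supercoercive $g$ has a set of polynomially many points, in fixed dimension, whose best element is $\varepsilon$-directional stationary for $g-h$, whatever the $L$-Lipschitz convex function $h$.

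## 1. Introduction

Consider the DC program
$$
(P)\qquad \alpha:=\inf\{f(x):=g(x)-h(x):\ x\in\mathbb R^n\}.
$$
Throughout, $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex, $h:\mathbb R^n\to\mathbb R$ is convex, and $\alpha>-\infty$. Convex constraints are included in $g$.

DCA [2] replaces $h$ by an affine minorant and solves the resulting convex program. Its limit points are critical, but they may admit descent directions. Pang, Razaviyayn and Alvarado [3] obtained directional stationary (d-stationary) limit points when $h$ is a finite maximum of smooth functions; see [4, 5, 6] for developments. Le Thi, Huynh and Pham Dinh [1] treat an arbitrary continuous convex $h$. They cover a set of subgradients of $h$ by small balls, solve a convex program for each relevant ball not used recently, and let the radius tend to zero. Greenstein and Hallak [7] obtain d-stationary limit points almost surely by random exploration.

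The method of [1] suggests a question: *can one stop refining the covering?* More precisely, can one finite covering yield a point $x$ with
$$
f'(x,d)\ge-\varepsilon\|d\|\qquad\forall d\in\mathbb R^n\ ?\tag{1.1}
$$
We call such a point *$\varepsilon$-d-stationary*. Convergence does not settle this, because (1.1) can fail at every other point near a d-stationary point.

The finite-time results known to us either assume more structure or relax (1.1). DCA terminates on polyhedral programs [2], a residual bound for finite maxima is given in [6], and [8] bounds directional derivatives when the first component has a Lipschitz gradient. For general components, one bounds the step length [7], or obtains $\partial h(x)\subseteq\partial_\varepsilon g(x)$ [9]. For Lipschitz functions, pointwise approximate stationarity cannot be reached with a bounded number of subgradient evaluations [10], so one uses subgradients at nearby points instead [10, 11, 12]. None of these relaxations implies (1.1). For $g=|\cdot|$ and $h=0$ they hold at all small $x\ne0$, where there is a direction of slope $-1$.

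**Our contributions.**

i) *An obstruction for the usual subproblems.*
For $n\ge2$, no deterministic method using subgradients and exact DCA or proximal subproblems attains (1.1) within a bounded number of steps (Theorem 3.1). This does not follow from [10], whose oracle solves no subproblems.

ii) *An algorithm with finite termination.*
We keep one fixed covering with $N$ elements and regularize by the norm. After at most $(4n+1)N^2$ convex subproblems, the algorithm stops at a point $x^*$ with
$$
f(x)\ge f(x^*)-\varepsilon\|x-x^*\|\qquad\forall x\in\mathbb R^n\tag{1.2}
$$
(Theorem 3.2). This is the inequality in Ekeland's principle [13], and it implies (1.1) at $x^*$. For Lipschitz $h$, the bound does not depend on $g$, on the starting point or on the initial gap. To our knowledge, it is the first finite bound for (1.1) when both components are nonsmooth and unstructured.

iii) *A finite set of candidates that does not depend on $h$.*
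From a supercoercive $g$ alone we construct a set $S$ whose size is polynomial in $L/\varepsilon$ for fixed $n$, uniformly in $g$. For every $L$-Lipschitz convex $h$, every minimizer of $g-h$ over $S$ satisfies (1.1) (Theorem 4.1).

**Organization of the paper.** Section 2 collects notation and two lemmas. Section 3 proves the obstruction and analyzes the algorithm. Section 4 constructs the candidate set, and Section 5 concludes.

## 2. Background on convex analysis and approximate stationarity

We write $B$ for the closed Euclidean unit ball, $B[x,r]:=x+rB$, and $d(x,P)$ for the distance from $x$ to a set $P$. A set $Y$ is an *$\eta$-net* of $T$ if $T\subseteq Y+\eta B$. We use two classical facts.

- The ball $LB$ contains an $\eta$-net of itself with at most $(1+2L/\eta)^n$ points.
- A compact convex subset of $\mathbb R^k$ whose width is at least $\omega>0$ in every direction contains a ball of radius $\omega/(k+1)$, centered at its centroid [16].

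For $y\in\mathbb R^n$ put
$$
g_y(x):=g(x)-\langle y,x\rangle .
$$
If $z\in\operatorname{dom}g$ and $y\in\partial h(z)$, the subgradient inequality for $h$ reads
$$
f(x)-f(z)\le g_y(x)-g_y(z)\qquad\forall x\in\mathbb R^n.\tag{2.1}
$$
Since $h'(z,\cdot)$ is the support function of $\partial h(z)$, the point $z$ is $\varepsilon$-d-stationary whenever
$$
\partial h(z)\subseteq\partial g(z)+\varepsilon B.\tag{2.2}
$$

The first lemma says that a norm penalty absorbs an error in the slope.

**Lemma 2.1.** *Let $E$ be an affine subspace meeting $\operatorname{dom}g$, let $\lambda\ge0$, and let $a$ minimize $g_w+\lambda\|\cdot-p\|$ over $E$.*

(a) *If $\|y-w\|\le\eta$, then*
$$
g_y(a)+(\lambda-\eta)\|a-p\|\le g_y(x)+(\lambda+\eta)\|x-p\|\qquad\forall x\in E.
$$

(b) *The point $a$ minimizes $g_v$ over $E$ for some $v$ such that $v-w$ is parallel to $E$ and $\|v-w\|\le\lambda$.*

*Proof.* For (a), use $g_y(a)-g_y(x)\le g_w(a)-g_w(x)+\eta\|a-x\|$ and $\|a-x\|\le\|a-p\|+\|x-p\|$. For (b), the norm is continuous, so the sum rule gives $b\in\partial(g_w+\chi_E)(a)$ with $\|b\|\le\lambda$, where $\chi_E$ is the indicator function of $E$. Let $v-w$ be the projection of $b$ onto the linear space parallel to $E$. $\square$

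The second lemma is a variant of Rankin's bound on families of mutually obtuse vectors [15], proved by the usual trace argument. We write $t_+=\max\{t,0\}$.

**Lemma 2.2.** *If unit vectors $u_1,\dots,u_m\in\mathbb R^n$ satisfy $\sum_{j\ne i}\langle u_i,u_j\rangle_+\le1$ for every $i$, then $m\le4n$.*

*Proof.* Write the Gram matrix as $\Gamma=I+\Gamma_+-\Gamma_-$, where $\Gamma_+$ and $\Gamma_-$ hold the positive and negative parts of the off-diagonal entries. The hypothesis gives $\|\Gamma_+\|\le1$. Since $\Gamma\succeq0$, we have $\Gamma_-\preceq2I$. With $|\xi|$ denoting the entrywise absolute value,
$$
-\xi^\top\Gamma_-\xi\le|\xi|^\top\Gamma_-|\xi|\le2\|\xi\|^2 .
$$
Thus $\Gamma\preceq4I$, and $m=\operatorname{tr}\Gamma\le4\operatorname{rank}\Gamma\le4n$. $\square$

## 3. Algorithm for finding $\varepsilon$-directional stationary points of DC programs

We first show why the subproblem has to be changed.

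### 3.1. The standard subproblems

A *proximal method* is a deterministic procedure that learns about $g$ and $h$ through adaptively chosen questions of two kinds, and then outputs a point.

- **(Q1)** Given $x$, obtain $g(x)$, $h(x)$ and one subgradient of each function at $x$.
- **(Q2)** Given $\varphi\in\{g,h\}$, $y\in\mathbb R^n$ and $\rho\ge0$, obtain a minimizer of $\varphi+\frac\rho2\|\cdot\|^2-\langle y,\cdot\rangle$, or learn that there is none.

This includes DCA, its proximal variants, and covering schemes that obtain their minorants from these questions. It does not include methods that are given an explicit representation of $h$ as a maximum.

**Theorem 3.1.** *Let $n\ge2$, and consider a proximal method that asks a bounded number of questions. There are a finite strongly convex $g$, a $3$-Lipschitz convex $h$ and a selection of subgradients for which the following holds. At the output, and at every point queried in (Q1) or returned in (Q2), some unit vector $d$ satisfies $f'(\cdot,d)\le-1/2$.*

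*Proof.* We construct a resisting oracle in the sense of [14]. The two components will share a surface of kinks, which we tilt whenever the method is about to see two subgradients at one point.

Let $H_0(x):=\sqrt{1+\|x\|^2}$. Call a triple $(s,G,H)$ of $C^\infty$ functions *admissible* if

- each of $s-x_1$, $G-H_0-\|\cdot\|^2$ and $H-H_0$ has compact support, with values and gradients of norm less than $1/10$;
- $\nabla^2(G\pm2s)\succ I$ and $\nabla^2(H\pm s)\succ0$ everywhere.

We start from the admissible triple $(x_1,H_0+\|\cdot\|^2,H_0)$. Adding small enough multiples of a fixed $C^\infty$ function with compact support preserves admissibility. With an admissible triple we associate
$$
\bar g:=G+2|s|,\qquad h:=H+|s|.
$$
Both $\bar g-\frac12\|\cdot\|^2$ and $h$ are strictly convex, and $h$ is $3$-Lipschitz.

We answer the questions for the current pair $(\bar g,h)$. We keep a record of distinct points $z_i$, each with its two function values and one pair $v_i\in\partial\bar g(z_i)$, $y_i\in\partial h(z_i)$. A question (Q1) is answered from the record, after adding the point if it is new.

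Consider a question (Q2). Its objective is strictly convex, so it has a minimizer exactly when its level sets are bounded. This property is the same for all admissible triples, so the answer "none" always remains correct. Otherwise let $z$ be the unique minimizer. If $z$ is new, we record it, with $y-\rho z$ as the subgradient of $\varphi$, and return it. If $z$ is already recorded with this subgradient, we return it.

There remains the case where $z=z_i$ and $y-\rho z_i$ differs from the recorded subgradient of $\varphi$. Then $s(z_i)=0$, and the difference is a nonzero multiple of $\nabla s(z_i)$. For some $a,b\in[-1,1]$,
$$
v_i=\nabla G(z_i)+2a\nabla s(z_i),\qquad y_i=\nabla H(z_i)+b\nabla s(z_i).
$$
Choose a $C^\infty$ function $\beta$ with compact support that vanishes at $z_i$ and near all other recorded points, and such that $\nabla\beta(z_i)$ is nonzero and orthogonal to $\nabla s(z_i)$. For small $\tau>0$, replace the triple by the admissible triple
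$$
(s+\tau\beta,\ G-2a\tau\beta,\ H-b\tau\beta).
$$
The record remains valid. The set $\partial\varphi(z_i)$ is now a segment through the recorded subgradient in a different direction, so it does not contain $y-\rho z_i$. Hence $z_i$ is no longer the minimizer. No other recorded point has become the minimizer, since nothing changed near those points. The minimizer is therefore new, and we record and return it as before.

When the method stops, add its output to the record if it is new, and define
$$
g(x):=\max_i\Big\{\bar g(z_i)+\langle v_i,x-z_i\rangle+\tfrac12\|x-z_i\|^2\Big\}.
$$
By strict convexity of $\bar g-\frac12\|\cdot\|^2$, the $i$th quadratic is strictly below $\bar g$ away from $z_i$. Thus $g(z_i)=\bar g(z_i)$, and $g$ is differentiable at $z_i$ with gradient $v_i$. Every returned minimizer is certified by a recorded subgradient, so all answers are correct for $(g,h)$.

Let $z$ be a recorded point and $e_1$ the first coordinate vector. If $s(z)=0$, then
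$$
f'(z,e_1)+f'(z,-e_1)=-2\,\partial_1s(z)\le-9/5 .
$$
If $s(z)\ne0$, let $\sigma$ be its sign. Then $\nabla f(z)=\nabla(G-H)(z)+\sigma\nabla s(z)$ and $\sigma\langle z,e_1\rangle\ge-1/10$, so
$$
\sigma\,\partial_1f(z)\ge2\sigma\langle z,e_1\rangle-\tfrac2{10}+\tfrac9{10}\ge\tfrac12 .
$$
In both cases one of $\pm e_1$ is the required direction. $\square$

### 3.2. The scheme with a norm penalty

Fix $\varepsilon>0$ and $x^0\in\operatorname{dom}g$, and set
$$
m:=4n+1,\qquad \eta:=4^{-m-5}\varepsilon,\qquad\lambda_j:=4^{j+4}\eta\quad(j=1,\dots,m+1).
$$
Note that $\lambda_{m+1}=\varepsilon$. Define
$$
D:=\{z:\ f(z)+\eta\|z-x^0\|\le f(x^0)\},\qquad T:=\bigcup_{z\in D}\partial h(z).
$$
The set $D$ is bounded because $\alpha>-\infty$. Hence $T$ is bounded and has a finite $\eta$-net.

---

**Algorithm 1:** Finding an $\varepsilon$-directional stationary point

---

`Initialization:` Choose a finite $\eta$-net $Y$ of $T$. Set $k:=0$, $j:=1$, $I:=Y$.

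`Repeat:`

1. For each $w\in I$, compute a solution $x^k_w$, if there is one, of the convex program
$$
\min\{g(x)-\langle w,x\rangle+\lambda_j\|x-x^k\|:\ x\in\mathbb R^n\}.\tag{3.1}
$$
2. If some of these solutions satisfy
$$
f(x^k_w)+(\lambda_j-\eta)\|x^k_w-x^k\|\le f(x^k),\tag{3.2}
$$
select any one such $w$ and set $x^{k+1}:=x^k_w$, $I:=I\setminus\{w\}$, $k:=k+1$.
3. Otherwise set $j:=j+1$ and $I:=Y$.

`Until` $j>m$. Return $x^*:=x^k$.

---

**Remark 1.** The covering and the removal of used indices come from Updates 2 and 3 of [1]. The test (3.2) is the order relation in the proof of Ekeland's principle [13]. We call *phase $j$* the part of the run that uses the weight $\lambda_j$. A step with $x^k_w=x^k$ passes the test and counts as a selection of $w$.

**Theorem 3.2.** *Let $N:=|Y|$.*

(a) *Algorithm 1 stops after at most $(4n+1)N$ selections and $(4n+1)N^2$ subproblems. If $h$ is $L$-Lipschitz, one can take $N\le(1+2^{8n+13}L/\varepsilon)^n$.*

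(b) *Its output satisfies $f(x^*)\le f(x^0)$ and*
$$
f(x)\ge f(x^*)-\varepsilon\|x-x^*\|\qquad\forall x\in\mathbb R^n .
$$
*In particular, $x^*$ is $\varepsilon$-d-stationary.*

*Proof.* Each selection removes an element of $I$. A phase therefore has at most $N$ selections and $N+(N-1)+\dots+1\le N^2$ subproblems. If $h$ is $L$-Lipschitz, take an $\eta$-net of $LB$. This proves (a).

For (b), the values $f(x^k)$ are nonincreasing by (3.2). Suppose that some $z$ satisfies
$$
f(z)+\varepsilon\|z-x^*\|<f(x^*).
$$
We will find one element of $Y$ that was selected in every phase, and show that the resulting $m$ iterates, seen from $z$, contradict Lemma 2.2.

Let $1\le j\le m+1$, and suppose that all steps taken from $x^k$ onward belong to phases $j,j+1,\dots$. Adding their tests (3.2) to the last inequality gives
$$
f(z)+(\lambda_j-\eta)\|z-x^k\|<f(x^k).\tag{3.3}
$$
Taking $k=0$ and $j=1$ shows that $z\in D$. Fix $y\in\partial h(z)$ and $w\in Y$ with $\|y-w\|\le\eta$. By (2.1), $g_y$ is bounded below. As $\lambda_j>\eta$, every program (3.1) for this $w$ is coercive and has a solution.

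*Step 1: $w$ is selected in every phase.* Let $x^k$ be the current point when phase $j$ ends, and suppose that $w$ is still in $I$. We apply (2.1), then Lemma 2.1(a), then (3.3) with index $j+1$. Since $\lambda_j+\eta\le\lambda_{j+1}-\eta$, we obtain
$$
\begin{aligned}
f(x^k_w)+(\lambda_j-\eta)\|x^k_w-x^k\|
&\le f(z)+g_y(x^k_w)-g_y(z)+(\lambda_j-\eta)\|x^k_w-x^k\|\\
&\le f(z)+(\lambda_j+\eta)\|z-x^k\|<f(x^k).
\end{aligned}
$$
So $w$ passes (3.2), and the phase could not have ended.

*Step 2: estimates within one phase.* Let $p_j$ be the iterate produced by the selection of $w$ in phase $j$. By (3.3), $r_j:=\|p_j-z\|>0$. Put $u_j:=(p_j-z)/r_j$. Lemma 2.1(b) provides
$$
b_j\in\partial g_y(p_j),\qquad\|b_j\|\le\lambda_j+\eta .
$$
By (3.3), (2.1) and the subgradient inequality,
$$
(\lambda_j-\eta)r_j\le f(p_j)-f(z)\le g_y(p_j)-g_y(z)\le\langle b_j,p_j-z\rangle\le(\lambda_j+\eta)r_j.\tag{3.4}
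$$
In particular $\langle b_j,u_j\rangle\ge\lambda_j-\eta$, and hence
$$
\|b_j-\lambda_ju_j\|^2\le(\lambda_j+\eta)^2-2\lambda_j(\lambda_j-\eta)+\lambda_j^2=4\lambda_j\eta+\eta^2.\tag{3.5}
$$

*Step 3: comparison of two phases.* Let $i<j$. Since $f(p_j)\le f(p_i)$, relation (3.4) gives $(\lambda_j-\eta)r_j\le(\lambda_i+\eta)r_i$, so $r_j\le r_i$. Using $b_j\in\partial g_y(p_j)$ and (3.4) for both indices,
$$
\begin{aligned}
\langle b_j,p_i-z\rangle
&\le[g_y(p_i)-g_y(z)]-[g_y(p_j)-g_y(z)]+\langle b_j,p_j-z\rangle\\
&\le(\lambda_i+\eta)r_i+2\eta r_j\le(\lambda_i+3\eta)r_i .
\end{aligned}
$$
Together with (3.5), this yields $\lambda_j\langle u_i,u_j\rangle\le\lambda_i+4\eta+2\sqrt{\lambda_j\eta}$. As $\sqrt{\eta/\lambda_j}=2^{-j-4}$,
$$
\langle u_i,u_j\rangle\le4^{i-j}+2^{-j-2}\qquad(i<j).
$$
Consequently, for every $i$,
$$
\sum_{j\ne i}\langle u_i,u_j\rangle_+\le2\sum_{l\ge1}4^{-l}+\sum_{j\ge1}2^{-j-2}=\frac23+\frac14<1 .
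$$
Lemma 2.2 gives $m\le4n$, a contradiction. $\square$

**Remark 2.**

2.1. Once $Y$ is chosen, the algorithm uses only values of $h$. As in Theorem 3.1, the subproblems are solved exactly. A solution $a\ne x^k$ of (3.1) also solves the proximal subproblem centered at $x^k$ with $\rho=\lambda_j/\|a-x^k\|$. The difference from (Q2) is that $\rho$ is determined by the solution instead of being prescribed.

2.2. An exponent that grows linearly with $n$ cannot be avoided, even if $g$ is known. The argument is the standard one of hiding a direction. For $0<\varepsilon\le1/4$ and a unit vector $u$, take
$$
g=\|\cdot\|+\chi_B,\qquad h(x)=\max\{(1-2\varepsilon)\|x\|,\ (1+2\varepsilon)\langle u,x\rangle\}.
$$
Let $C_u$ be the set of $x\ne0$ at which the second term is active. Outside $C_u$ we have $h=(1-2\varepsilon)\|\cdot\|$, and every feasible point has a direction of slope $-2\varepsilon$. The cones $C_u$ have aperture $O(\sqrt\varepsilon)$, so $\Omega_n(\varepsilon^{-(n-1)/2})$ of them are disjoint. A deterministic method that is shown the function $(1-2\varepsilon)\|\cdot\|$ must place an evaluation, or its output, in each of them.

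## 4. A finite set of candidates independent of the second DC component

The points visited by Algorithm 1 depend on $h$ through the test (3.2). We now choose the candidates in advance. The obvious choice is one minimizer of $g_w$ for each $w$ in a fixed net. By Theorem 3.1 this fails for some $g$ when $n\ge2$, however fine the net is. A set adapted to $g$ succeeds.

In this section $g$ is *supercoercive*, that is, $g(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$. This holds if $\operatorname{dom}g$ is bounded or $g$ is strongly convex. It ensures that all minimizers below exist.

**Theorem 4.1.** *Let $0<\varepsilon\le L$. There is a nonempty set $S\subseteq\operatorname{dom}g$ with*
$$
|S|\le\big(2^{12}n^2L/\varepsilon\big)^{4n^4}
$$
*that has the following properties.*

(a) *If $\|y\|\le L$ and $z$ minimizes $g_y$ over $S$, then $d(y,\partial g(z))\le\varepsilon$.*

(b) *If $h:\mathbb R^n\to\mathbb R$ is convex and $\partial h(x)\subseteq LB$ for all $x\in\operatorname{dom}g$, then every minimizer of $g-h$ over $S$ is an $\varepsilon$-d-stationary point of $g-h$ on $\mathbb R^n$.*

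The construction passes repeatedly to hyperplanes normal to a direction in which a certain convex set is thin. This pattern is borrowed from Lenstra's algorithm for integer programming [17], and it also resembles the dimension reduction in quantitative stratification [18].

After dividing $g$ and $h$ by $L$, we may assume $L=1$. In this section we set
$$
\omega:=\frac{\varepsilon}{n+2},\qquad\eta:=\frac{\omega}{3(n+1)},\qquad\theta:=\frac\eta8 .
$$
Let $Y\subseteq2B$ be an $\eta$-net of $2B$, and put
$$
M:=|Y|+1,\qquad\delta_0:=\frac\eta4,\qquad\delta_{k+1}:=\frac{\theta\delta_k}{28M}.
$$
Let $W_k\subseteq B$ be a $\delta_k/4$-net of $B$. All nets have the sizes stated in Section 2.

**Lemma 4.2.** *Let $E$ be an affine subspace, parallel to the linear space $V$. Let $P\subseteq E\cap\operatorname{dom}g$ be a finite set that contains a minimizer $p_v$ of $g_v$ over $E$ for each $v\in Y$. For $x\in(E\cap\operatorname{dom}g)\setminus P$, define*
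$$
K(x):=\{v\in2B:\ g_v(x)\le g_v(p)+\eta\|x-p\|\ \ \forall p\in P\}.
$$
*Then there is a unit vector $u\in V$ such that $|\langle v-v',u\rangle|\le\omega$ for all $v,v'\in K(x)$.*

*Proof.* Let $\pi$ be the projection onto $V$. The inequalities defining $K(x)$ are affine in $v$ and depend only on $\pi v$. Hence $\pi K(x)=K(x)\cap V$, and this set is compact and convex. If no such $u$ exists, it contains a ball of $V$ with radius $\omega/(n+1)=3\eta$ and some center $v_0$. Take $v\in Y$ with $\|v-v_0\|\le\eta$. Then
$$
v':=\pi v+2\eta\,\frac{p_v-x}{\|p_v-x\|}\in K(x).
$$
However,
$$
g_{v'}(x)-g_{v'}(p_v)=g_v(x)-g_v(p_v)+2\eta\|p_v-x\|\ge2\eta\|p_v-x\|,
$$
which contradicts the definition of $K(x)$. $\square$

We build a tree whose nodes are triples $(E,c,R)$. Here $E$ is an affine subspace, $c\in E\cap\operatorname{dom}g$ is the *center*, and $0<R\le+\infty$.

---

**Algorithm 2:** Construction of the candidate set

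---

`Initialization:` The root is $(\mathbb R^n,c,+\infty)$, with any $c\in\operatorname{dom}g$.

`Repeat:` Take an unprocessed node $(E,c,R)$. Put $k:=\dim E$ and $r:=R/(3M)$.

1. For each $v\in Y$, compute a minimizer $p_v$ of $g_v$ over $E$. Set $P:=\{c\}\cup\{p_v:v\in Y\}$.
2. Let $P'$ consist of the points of $P$ joined to $c$ by a chain in $P$ with steps of length at most $2r$. In particular $c\in P'$.
3. For $p\in P'$ and $w\in W_k$, compute a minimizer $a_{p,w}$ of $g_w+\frac{\delta_k}2\|\cdot-p\|$ over $E$. Set
$$
X:=P'\cup\{a_{p,w}:\ \|a_{p,w}-p\|\le r\}.
$$
4. For each $x\in X\setminus P$, take $u$ from Lemma 4.2 and create the child
$$
\big(E\cap(x+u^\perp),\ x,\ \theta\,d(x,P)\big).
$$

`Until` all nodes are processed. Return the union $S$ of the sets $X$.

---

The dimension drops by one from a node to its children, and a node of dimension zero has $X=P=\{c\}$. So the tree is finite.

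*Proof of Theorem 4.1.* We begin with three properties of the construction.

- **(F1)** If $x\in X$, then $d(x,P)\le r$, and every point of $P$ nearest to $x$ lies in $P'$. Indeed, $x$ is within $r$ of some $p\in P'$, so a nearest point is within $2r$ of $p$.
- **(F2)** The sets $X$ of a node $(E,c,R)$ and of all its descendants lie in $E\cap B[c,R]$. Indeed, $|P|\le M$ gives $X\subseteq B[c,2rM]=B[c,2R/3]$. Each child has radius at most $\theta r\le R/3$, and induction on the dimension applies.
- **(F3)** Every point of $S$ lies in the set $P'$ of some node. Indeed, a point of $X\cap P$ lies in $P'$ by (F1), and a point of $X\setminus P$ is the center of a child.

Fix $y\in B$ and a minimizer $z$ of $g_y$ over $S$.

*Step 1: a lower bound at every node.* We claim that each node of dimension $k$ satisfies
$$
g_y(z)\le g_y(\xi)+\delta_k\|\xi-p\|\qquad\forall p\in P',\ \forall\xi\in E.\tag{4.1}
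$$
We argue by induction from the root. Take $w\in W_k$ with $\|y-w\|\le\delta_k/4$, and let $a:=a_{p,w}$. By Lemma 2.1(a), it suffices to show that
$$
g_y(z)\le g_y(a)+\tfrac{\delta_k}4\|a-p\|.\tag{4.2}
$$
This is clear if $a\in S$. Otherwise $\|a-p\|>r=R/(3M)$, so the node is not the root. By (F1), the set $P'$ of its parent contains a point $q$ with $\|c-q\|=R/\theta$. Then
$$
\|a-q\|\le\|a-p\|+R+\frac R\theta\le\frac{7M}\theta\|a-p\|.
$$
The parent's inequality (4.1), applied at $q$ with $\xi=a$, now gives (4.2), because $7M\delta_{k+1}/\theta=\delta_k/4$.

*Step 2: control of the normal components.* By (F3), $z$ lies in the set $P'$ of a node of some dimension $l$. Let $E_l\subset\dots\subset E_n=\mathbb R^n$ be the subspaces of this node and its ancestors, and let $V_k$ be the linear space parallel to $E_k$.

Fix $k$ with $l<k\le n$. Let $P,P'$ be the sets of the ancestor of dimension $k$, and write $E_{k-1}=E_k\cap(x+u^\perp)$ as in step 4 of Algorithm 2. Consider the convex set
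$$
Q:=\{v\in\mathbb R^n:\ g_v(z)\le g_v(p)+\tfrac\eta2\|x-p\|\ \ \forall p\in P\}.
$$
Let $q\in P'$ be a point of $P$ nearest to $x$. For $p\in P$ we have $\|p-q\|\le2\|p-x\|$. Since $2\delta_k\le\eta/2$, inequality (4.1) at $q$ with $\xi=p$ shows that $y\in Q$.

By (F2), $\|z-x\|\le\theta\,d(x,P)$. The point $x$ is one of the minimizers computed in step 3, for some $w\in B$. Comparing it with $z\in E_k$ gives $g_w(x)\le g_w(z)+\frac{\delta_k}2\|x-z\|$. Hence, for $v\in2B$,
$$
g_v(x)\le g_v(z)+4\|x-z\|\le g_v(z)+\tfrac\eta2\,d(x,P).
$$
It follows that $Q\cap2B\subseteq K(x)$. By the choice of $u$,
$$
|\langle v-y,u\rangle|\le\omega\qquad\forall v\in Q\cap2B.\tag{4.3}
$$

Moreover, $P$ has points strictly on both sides of $E_{k-1}$. Indeed, if $\langle u,p-z\rangle\le0$ for all $p\in P$, then $y+u\in Q\cap2B$, which contradicts (4.3). The same argument applies to $-u$.

*Step 3: construction of a subgradient near $y$.* We show by induction on $k=l,\dots,n$ that there is $y_k\in y+V_k$ such that
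$$
\|y_k-y\|\le(k+1)\omega\quad\text{and}\quad z\text{ minimizes }g_{y_k}\text{ over }E_k.\tag{4.4}
$$
For $k=l$, inequality (4.1) with $p=z$ says that $z$ minimizes $g_y+\delta_l\|\cdot-z\|$ over $E_l$. As $\delta_l\le\omega$, Lemma 2.1(b) gives $y_l$.

Let $k>l$, and keep the notation of Step 2. The function
$$
\psi(t):=\inf\{g_{y_{k-1}}(\xi):\ \xi\in E_k,\ \langle u,\xi-z\rangle=t\}
$$
is convex and bounded below, and $\psi(0)=g_{y_{k-1}}(z)$. It is finite near $0$, because $P\subseteq\operatorname{dom}g$ has points on both sides of $E_{k-1}$. Take $\tau\in\partial\psi(0)$ and set $y_k:=y_{k-1}+\tau u$. Then $z$ minimizes $g_{y_k}$ over $E_k$, and in particular $y_k\in Q$.

Suppose that $|\tau|>\omega$. Put $t:=\min\{1,2\omega/|\tau|\}$ and $v:=y+t(y_k-y)$. By convexity $v\in Q$, and $\|v\|\le1+k\omega+2\omega\le2$. Since $y_{k-1}-y\in V_{k-1}$ is orthogonal to $u$, we get $|\langle v-y,u\rangle|=t|\tau|>\omega$, contrary to (4.3). Thus $|\tau|\le\omega$, and (4.4) follows.

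For $k=n$ we obtain $y_n\in\partial g(z)$ with $\|y_n-y\|\le\varepsilon$. This proves (a).

For (b), let $z$ minimize $g-h$ over $S$, and let $y\in\partial h(z)$. By (2.1), $z$ minimizes $g_y$ over $S$. Part (a) therefore gives (2.2).

*Step 4: the size of $S$.* Let $A:=224/\eta$, so that $A\le2^{12}n^2/\varepsilon$. Then $M\le1+(1+4/\eta)^n\le A^n$, and so $\delta_k\ge\frac\eta4A^{-k(n+1)}$. At a node of dimension $k$,
$$
|X|\le M(1+|W_k|)\le A^n(10/\delta_k)^n\le A^{2n+kn(n+1)}.
$$
Each point of $X$ has at most one child, and it belongs to the set $X$ of that child. Therefore
$$
|S|\le\prod_{k=1}^nA^{2n+kn(n+1)}=A^{2n^2+n^2(n+1)^2/2}\le A^{4n^4}.\qquad\square
$$

**Remark 3.**

3.1. The size cannot be smaller than $(L/\varepsilon)^n$ in general. For $g=\frac12\|\cdot\|^2$ and linear $h$, property (b) forces $S$ to be an $\varepsilon$-net of $LB$.

3.2. Let $\tilde g$ be the largest convex function that agrees with $g$ on $S$. It is polyhedral, and (a) states that
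$$
\partial\tilde g(z)\cap LB\subseteq\partial g(z)+\varepsilon B\qquad\forall z\in S.
$$
Classical polyhedral approximation [19] controls the values of the interpolant. Here its subdifferentials are controlled at the nodes themselves, with a number of nodes that does not depend on $g$.

## 5. Conclusion

One finite covering of the subgradients of $h$ is enough to compute an $\varepsilon$-d-stationary point of a general DC program, and even an exact Ekeland point. The subproblems that achieve this are regularized by the norm, and Theorem 3.1 shows that prescribed quadratic regularization cannot replace it in the oracle model. For supercoercive $g$, the search can also be reduced to comparing objective values on a finite set that depends only on $g$, $L$ and $\varepsilon$.

These results assume exact subproblem solutions, and their constants grow too quickly with $n$ for practical use. The optimal exponents of $L/\varepsilon$ remain open. The bounds above place them between $(n-1)/2$ and $2n$ for adaptive evaluations of $h$, and between $n$ and $4n^4$ for the candidate set.
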